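# Knowledge Reduction on a Turing Machine: Reducts in Linear Time and a Quadratic Barrier for Values

Claude

*Autonomous unpublished manuscript*

**Abstract**

Knowledge reduction has two parts: removing attributes from a decision table, and removing single values. For N objects and t attributes, He (2004) stated the time bound O(tN log N) for both. He asked whether every Turing machine algorithm needs this much time. We show that the two parts lie on opposite sides of that bound.

For attribute reduction the answer is no, once the machine may toss coins. An algorithm called TAPE-SQUEEZE finds a reduct of a binary table, stored by columns, in O(tN + N log³N log log N) steps of a multitape Turing machine. This is linear in the input length for all but very narrow tables. The algorithm scans its input twice and uses nearly linear space in N, whereas one scan needs Ω(tN) space when t ≤ N/2. For tables stored by rows, the leading term is tN log log N. For consistent tables with t ≤ N/log N, both time bounds hold in expectation with no possibility of error.

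For value reduction we prove that time N^{2−ε}t^{O(1)} is attainable if and only if Orthogonal Vectors has a truly subquadratic algorithm. Under the Strong Exponential Time Hypothesis, therefore, no algorithm achieves the bound stated for complete knowledge reduction.

## 1. Introduction

A decision table usually holds much more than is needed to classify its objects. A *reduct* is a set of attributes that classifies as well as the whole table and has no superfluous member (Pawlak, 1991). In database terms, it is a minimal left side of a functional dependency (Bläsius, Friedrich & Schirneck, 2021). A *complete value reduction* goes further and erases individual values until no more can be erased. This paper is about the cost of these two operations.

The classical reduct algorithms fall into two families. One compares all pairs of objects through the discernibility matrix (Skowron & Rauszer, 1992). The other sorts the objects (Nguyen & Nguyen, 1996). Algorithm TWI-SQUEEZE (He, 2004) belongs to the second family. It makes two scans over the attributes and takes O(tN log N) operations. In section 8 of that paper, He regards this as the limit for methods based on sorting, and leaves open whether the limit extends to all algorithms on a Turing machine.

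The choice of machine matters. With unit-cost random access and small integer values, counting sort removes the logarithm at once. On tapes, bringing the right objects together is itself the difficulty. Even transposing n bits takes Ω(n log n) steps if data may only be moved (Stoß, 1973). Coding methods have recently gained a very small power of log n for multiplication, and hence an improvement for transposition (OpenAI, 2026; Harvey & van der Hoeven, 2025). They have also accelerated external sorting (Li, Li & Liu, 2026). We know of no way to rearrange a table on tapes in linear time.

Our algorithm never rearranges the table. It rests on a counting fact: however the attributes are cut into intervals, all the intervals together need only O(N log N) objects to make their choices. These objects are located with short fingerprints, which a Turing machine can compute at constant cost per bit. The result is exactly the reduct of TWI-SQUEEZE. The algorithm is randomized, and the question for deterministic machines remains open.

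The paper is arranged as follows. Section 2 presents and analyzes the algorithm. Section 3 removes its error, and section 4 shows that its second scan is necessary. Section 5 treats value reduction. Section 6 discusses variants, section 7 compares algorithms, and section 8 concludes. Appendix A proves soundness, and Appendix B constructs the fingerprints.

## 2. Squeeze a Reduct on Tapes

A decision table has objects U = {1,…,N}, with N ≥ 4, and condition attributes numbered 1,…,t. Each attribute value has σ bits. Each object x has a decision D(x) ∈ {0,…,N−1}. Logarithms are binary, and **ℓ = ⌈log(tN)⌉**.

Following He, a *relative demarcation* is a pair of objects that have different decisions and differ on some attribute. A set of attributes is *sufficient* if every relative demarcation differs on one of its members. A *reduct* is an inclusion-minimal sufficient set. The table is *consistent* if objects that agree on all attributes have the same decision.

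Our machine has a fixed finite alphabet, a fixed number of one-dimensional work tapes, a read-only input, a write-only output and a fair coin. Time is the number of its steps. After a header giving t, N and σ, the input has one of two layouts.

- *Column layout:* the decision column, followed by the columns of attributes t, t−1,…,1.
- *Row layout:* the objects one after another, each with all its values.

### 2.1 The Basic Ideas

**Definition 1:** Define R ⊆ [1,t] by considering i = 1,…,t in turn. A *witness for i* is a pair of objects with different decisions that differ on i and agree on

$$(R\cap[1,i))\ \cup\ (i,t].$$

Put i into R if and only if it has a witness.

The set R is a reduct (Theorem A1). In a consistent table it is what remains after trying to delete the attributes from left to right, which is the output of TWI-SQUEEZE. In He's terms, a witness belongs to the cascade task intersection at i.

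**Definition 2:** The *context* of an interval J = [a,b] is

$$\mathrm{Ctx}(J)=(R\cap[1,a))\cup(b,t].$$

The *cells* of J are the classes of objects that agree on Ctx(J). The *subcells* of J are the classes of objects that agree on Ctx(J) ∪ J.

**Definition 3:** To *sift* a set T ⊆ U for J, do the following.

1. Discard the objects of every cell that meets T in only one subcell.
2. In each remaining subcell, keep the least object of T. Also keep the least object of T there with a different decision, if one exists.

The objects kept are the *survivors*.

Table 1 gives a small example.

| Object | 1 | 2 | 3 | 4 | D |
|---|---|---|---|---|---|
| 1 | 0 | 0 | 0 | 0 | 0 |
| 2 | 0 | 1 | 0 | 0 | 1 |
| 3 | 1 | 1 | 0 | 0 | 1 |
| 4 | 1 | 0 | 1 | 0 | 0 |
| 5 | 0 | 1 | 0 | 1 | 0 |
| 6 | 1 | 0 | 1 | 1 | 1 |

Table 1: a table with R = {2,4}

For J = [1,2] the cells are {1,2,3}, {4}, {5} and {6}. Only objects 1, 2 and 3 survive, and they show that R ∩ J = {2}. For J = [3,4] the context is therefore {2}, and the cells are {1,4,6} and {2,3,5}. Object 3 is discarded because object 2 represents it.

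Sifting loses nothing that J needs (Theorem A2). The next proposition shows how much it removes.

**Proposition 1:** Let J₁,…,J_m be disjoint intervals, and let T₁,…,T_m be any subsets of U. If each T_j is sifted for J_j, the numbers of survivors add up to at most 4N log N.

**Proof:** Let s_i(x) be the number of objects that agree with x on [i,t]. Then

$$1\le s_1(x)\le s_2(x)\le\dots\le s_{t+1}(x)=N.$$

Call x *light* for [a,b] if s_{b+1}(x) ≥ 2s_a(x). An object is light for at most log N disjoint intervals.

Fix J_j = [a,b], and take a cell that meets T_j in q ≥ 2 subcells. These subcells lie in different classes under the attributes [a,t], but in one class under (b,t]. At most one of the former classes contains more than half of the latter. So at least q−1 of the subcells consist of light objects.

The cell has at most 2q ≤ 4(q−1) survivors. Hence the number of survivors for J_j is at most four times the number of objects light for J_j. Summing over j gives the bound. ■

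**Remark 1:** The charging is the "smaller half" argument of Hopcroft (1971). The cells of successive intervals are not nested, because the context gains attributes on one side and loses them on the other. The proof works because it charges only to the classes of the suffix, which are nested.

We record a partition by giving each object a label of O(ℓ) bits. To refine partitions we use the following fingerprints, which are constructed in Appendix B.

**Proposition 2:** Let a₀ ≤ t. In O(tN) steps and O(a₀+ℓ²) space, a Turing machine can draw random linear maps h_a: F₂^a → F₂^k, for a ≤ a₀ and with k = O(ℓ), such that:

1. For each nonzero u, Pr[h_a(u) = 0] ≤ (tN)^{−5}.
2. Given a list of a strings of w bits each, the machine applies h_a in all w bit positions, producing k strings of w bits, in O(w(a+ℓ)) steps.

### 2.2 Algorithm TAPE-SQUEEZE

The maps h_a are drawn once. A subtable consists of a set T of objects and their values on an interval J. It is stored in the layout of the input, with its objects in increasing order. Object numbers, decisions and labels are kept in a separate list.

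**Algorithm REFINE** (labels on T; a set X ⊆ J)

(1) Apply h_{|X|} to the values on X. This gives each object a fingerprint of σk bits.

(2) Merge-sort the triples (label, fingerprint, object number). Number the distinct pairs (label, fingerprint).

(3) Sort back by object number, and return these numbers as the new labels. ■

**Algorithm SIFT** (J, T)

/* *T comes with labels for the cells of J. The result is R ∩ J.* */

(1) Refine a copy of the labels by J, which gives the subcells. Sift T, and let T′ be the set of survivors.

(2) IF T′ is empty THEN return ∅.

(3) IF J = {i} THEN return {i} when some cell contains survivors with different decisions, and return ∅ otherwise.

(4) Cut J into a left half J₁ and a right half J₂.

(5) On T′, refine the cell labels of J by J₂. With the resulting labels, compute R₁ ← SIFT(J₁,T′).

(6) On T′, refine the cell labels of J by R₁. With the resulting labels, compute R₂ ← SIFT(J₂,T′).

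(7) Return R₁ ∪ R₂. ■

**Algorithm TAPE-SQUEEZE**

/* *The main part, for the column layout.* */

(1) Cut [1,t] into consecutive blocks B₁,…,B_m of at most ℓ² attributes, where m = ⌈t/ℓ²⌉. Draw the fingerprints with a₀ = min(t,ℓ²). List the N objects. Each gap between neighboring positions of this list may later receive a stamp.

(2) /* *First scan.* */ FOR j = m DOWNTO 1 DO:

- Label each object by its segment, where segments are delimited by stamped gaps.
- Read B_j and refine these labels by it.
- Sort each segment by the new labels. Stamp with j every unstamped gap at which the new label changes.

(3) Give all objects the same *prefix label*.

(4) /* *Second scan.* */ FOR j = 1 TO m DO:

- Cut the list at the gaps with stamps greater than j. Label each object by the pair (its segment, its prefix label).
- Read B_j, and compute and output R_j ← SIFT(B_j,U).
- Refine the prefix labels of all objects by R_j. ■

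Sets of attributes, including the output, are represented by bit masks. The stamped list stores all the suffix partitions in O(Nℓ) bits, much as the divergence array of Durbin (2014) does.

### 2.3 Complexity of Algorithm TAPE-SQUEEZE

**Proposition 3:** In either layout, a call of REFINE takes

$$O\big(\sigma|T|(|J|+\ell^2)\big)$$

steps and O(σ|T|(|J|+ℓ)) space. The same holds for a call of SIFT, apart from its recursive calls.

**Proof:** Every call has T nonempty. Selecting objects or attributes by a mask preserves their order, and takes O(σ|T||J|) steps.

In the row layout, apply Proposition 2 to each object with w = σ. In the column layout, apply it once with w = σ|T|, treating a whole column as one string. The result is then k columns. Convert them to rows by attaching one column at a time, in O(σ|T|k²) steps.

All other work consists of a constant number of scans and merge sorts of |T| records of O(σℓ) bits. On tapes this takes O(σ|T|ℓ²) steps.

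Suspended calls keep their subtables on a stack. The input of a child call is built from the top entry alone. ■

**Theorem 1:** On every table in column layout, TAPE-SQUEEZE outputs the reduct R with probability at least 1 − 1/(tN). It takes

$$O\big(\sigma N\,(t+\log^3N\,\log\log N)\big)$$

steps and O(σNℓ²) work space. The input head goes once to the end of the input and once back.

**Proof:** By Theorem A3, with the stated probability every call of REFINE is exact and the output is R. Consider such a run.

Each block causes a constant number of refinements and sorts, and one outermost call of SIFT. Apart from recursion, these cost O(σNℓ²) per block. The total is O(σN(t+ℓ²)).

Now fix a recursion depth, and take the calls of that depth in all blocks together. Their intervals are disjoint, so by Proposition 1 they have at most 4N log N survivors. Each survivor is passed to at most two children. Thus, at every positive depth,

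$$\sum |T|\le 8N\log N. \tag{1}$$

Every interval has length at most ℓ², so each positive depth costs O(σNℓ³). There are O(log ℓ) depths. The whole run takes O(σN(t+ℓ³ log ℓ)) steps.

If t ≤ N, then ℓ = O(log N). If t > N, then ℓ³ log ℓ = O(t). The stated bound follows in both cases. A clock enforces it on all other runs.

The machine holds one block, the stamped list, the labels and the recursion stack. Interval lengths halve along the stack, so these take O(σNℓ²) cells. Each block is copied from the input once in each direction. ■

In particular, the time is linear in the input length whenever t ≥ log³N log log N.

### 2.4 Tables Stored by Rows

Transposing the table first would lose most of the gain. Proposition 1 makes this unnecessary.

**Theorem 2:** On every table in row layout, a Turing machine outputs R with probability at least 1 − 1/(tN), in

$$O\big(\sigma N\,(t\log\log N+\log^4N)\big)$$

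steps.

**Proof:** Draw the fingerprints with a₀ = t. Give all objects the same label, and call SIFT([1,t],U). Theorem A3 gives the success probability.

On a run with exact refinements, the calls at depth d receive at most N·min(2^d, 8 log N) objects in total, by the argument for (1). Their intervals have length at most ⌈t/2^d⌉. By Proposition 3, the time is at most a constant times

$$\sigma N\sum_{d=0}^{\lceil\log t\rceil}\min(2^d,8\log N)\Big(\frac{t}{2^d}+\ell^2\Big).$$

The terms containing t equal t for O(log log N) depths, and then decrease geometrically. The other terms add up to O(ℓ⁴). Replace ℓ by log N and add a clock, as in Theorem 1. ■

## 3. Remove the Error

Fingerprints err in one direction only: different fingerprints prove that two objects differ. To certify a reduct, equality has to be checked for just one pair of objects per attribute.

**Theorem 3:** For consistent tables with t ≤ N/log N, there are Turing machines that always output a reduct and whose expected times satisfy the bounds of Theorems 1 and 2.

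**Proof:** Run the appropriate algorithm, and let K be its result. Whenever step (3) of SIFT returns {i}, record two survivors x_i, y_i of one cell that differ in both subcell label and decision. The proof of Theorem A3 shows how to find them. Then make two tests.

(a) With fresh coins, fingerprint all objects on K and sort. Check that equal fingerprints have equal decisions. If so, K is certainly sufficient. This costs O(σN(t+ℓ²)).

(b) For each i ∈ K, check exactly that x_i and y_i agree on K∖{i}. If so, no member of K can be removed.

To carry out (b), extract the at most 2t recorded objects with a mask. In the column layout, transpose this small table by the usual halving method. Sort the rows together with the requests for them, copy each row to its requests, and sort the copies by i. The two rows of each pair are now adjacent. The cost is

$$O(\sigma tN+N\ell^2+\sigma t^2\log t),$$

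which is O(σN(t+ℓ²)) because t log t ≤ N.

Output K if both tests pass, and start again otherwise. If all refinements were exact, then K = R and the recorded pairs are witnesses, so (b) passes. Since the table is consistent, (a) then fails only through a collision. Each trial therefore succeeds with probability at least 1/2. ■

For example, take consistent binary tables in column layout with log⁴N ≤ t ≤ N/log N. A machine that never errs finds a reduct in O(tN) expected steps. So the proposed Ω(tN log N) bound fails even for zero-error machines.

## 4. One Scan Is Not Enough

**Theorem 4:** Let 3 ≤ t ≤ N/2. Suppose an algorithm reads a consistent binary table once, column by column, and outputs some reduct with probability at least 2/3. Then it needs Ω(tN) bits of memory, whatever its running time.

**Proof:** Put p = t−2 and q = N−t, and let M be any p×q binary matrix. The table has one object with decision 0, all of whose values are 0. It has objects u₁,…,u_p, v₁,…,v_q and w with decision 1.

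The columns arrive in the following order.

- For each j ≤ p, column C_j is 1 exactly on u_j and on those v_b with M_{jb} = 1.
- Column F is 1 exactly on v₁,…,v_q.
- The last column G depends on a pair (i,a). It is 1 exactly on the objects of decision 1 other than u_i and v_a.

The table is consistent. A set of columns is sufficient exactly when every object of decision 1 has a 1 in it. Object w forces G into every reduct, and u_i forces C_i. The set {G,C_i} is sufficient if and only if M_{ia} = 1. So every reduct has size two if M_{ia} = 1, and every reduct is larger otherwise.

Consider the memory just before G arrives, together with the number of attributes already output, capped at three. This information is independent of (i,a). From it, any chosen bit of M can be recovered with probability at least 2/3. The randomized one-way communication complexity of retrieving one of n bits is Ω(n) (Kremer, Nisan & Ron, 1999). Hence the memory has Ω(pq) = Ω(tN) bits. ■

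## 5. Value Reduction: a Quadratic Barrier

In this section tables are consistent and their condition attributes are binary. Algorithms may use random access and may err with probability 1/3.

**Definition 4:** A *masking* assigns to each object x a set S_x of attributes whose values are retained. The other values become "∗". The masking is *consistent* if any two objects x, y with different decisions differ on some attribute in S_x ∩ S_y. It is a *complete value reduction* if it is consistent and erasing any one retained value makes it inconsistent.

This is the notion used in section 6 of He (2004). In the *classical* version (Pawlak, 1991), each S_x must instead be a minimal set on which x differs from every unmasked object with another decision.

The Orthogonal Vectors problem gives two lists A and B of n vectors in {0,1}^d. It asks whether some a ∈ A and b ∈ B have disjoint supports. The Strong Exponential Time Hypothesis (SETH), taken for randomized algorithms, excludes time n^{2−ε}d^{O(1)} for every ε > 0 (Williams, 2005).

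**Theorem 5:** The following statements are equivalent.

(a) For some ε > 0, a complete value reduction can be found in time N^{2−ε}t^{O(1)}.

(b) For some ε > 0, a classical value reduction can be found in time N^{2−ε}t^{O(1)}.

(c) For some ε > 0, Orthogonal Vectors can be solved in time n^{2−ε}d^{O(1)}.

**Proof:** We may assume ε < 1 throughout.

*Each of (a) and (b) implies (c).* The algorithm may return any value reduction, so we build a table in which all of them reveal the answer.

Let k = ⌈log n⌉ ≥ 1 and t = d+2k+1. Give each a ∈ A the code c_a, consisting of its k-bit index followed by the complement of that index. For different members a and a′ of the list, c_{a′} has a 1 where c_a has a 0. Put

$$x_a=(0^d,\ c_a,\ 0).$$

Let F_a consist of the support of a in the first part and the zero positions of c_a in the second part. Then x_a has weight k and is zero on F_a.

The *negative* objects are:

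- for each b ∈ B, the vector y_b = (b, 0^{2k}, p_b), where the last bit makes the weight congruent to k+1 modulo 2;
- for each a ∈ A and i ∈ F_a, the *guard* obtained from x_a by setting position i to 1.

The *positive* objects are all vectors at Hamming distance one from a negative object. Repeated objects are removed. The two classes have opposite parity, so the table is consistent. It has N = O(nt²) objects, and every x_a is positive.

Each of the t neighbors of a negative object is positive. So a consistent masking retains every value of every negative object. In both versions, therefore, S_{x_a} is a minimal set on which x_a differs from all negative objects. The guards of a force F_a ⊆ S_{x_a}. By minimality,

$$S_{x_a}=F_a\iff\text{no negative object is zero on }F_a.$$

A guard of a has a 1 in F_a by definition. A guard of any other a′ has a 1 in F_a because of its code. The object y_b is zero on F_a exactly when b is orthogonal to a.

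Thus an orthogonal pair exists if and only if S_{x_a} ≠ F_a for some a. The total time is n^{2−ε}(d+log n)^{O(1)}, which gives (c).

*(c) implies (a) and (b).* First, we can list all members of A that have an orthogonal partner. We use the grouping method of Vassilevska Williams and Williams (2010); see also Abboud, Williams and Yu (2015).

Cut both lists into groups of size about √n. For each pair of groups, test for an orthogonal pair. While there is one, locate its member in A by binary search, record it and delete it. This makes O(n log n) tests on lists of size O(√n). With error reduction, the time is n^{2−ε/2}(d log n)^{O(1)}.

Now start with all values retained, and treat i = 1,…,t in turn. Call x and y *partners* if their decisions differ and they agree on (S_x ∩ S_y)∖{i}. Erase attribute i simultaneously from all objects that have no partner.

This preserves consistency, because two objects separated only at i are partners of each other. A value that is kept stays necessary, because later erasures cannot separate its object from the partner. So the final masking is a complete value reduction.

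It remains to find the objects that have partners. At each attribute other than i, encode the symbols 0, 1, ∗ of x as 10, 01, 00. Encode those of y as 01, 10, 00. Orthogonality is then exactly the required agreement. To enforce different decisions, solve one instance for each bit position of the decision and each choice of opposite values for that bit. In all there are O(t log N) listing problems, of dimension at most 2t.

For the classical version, use the same procedure with y encoded from its unmasked row. ■

**Remark 2:** In the table constructed above, every attribute belongs to every reduct. So performing attribute reduction first does not help. In particular, the O(tN log N) bound for complete knowledge reduction in sections 6.2 and 6.3 of He (2004) would refute SETH.

## 6. Further Discussions

### 6.1 The Relative Core

The core is the intersection of all reducts. An attribute belongs to it exactly when some relative demarcation differs on that attribute alone. To compute it, replace R ∩ [1,i) by [1,i) in Definition 1, and R ∩ [1,a) by [1,a) in Definition 2. In the algorithms, refine by J₁ and B_j instead of R₁ and R_j. The proofs of Proposition 1 and Theorems A2 and A3 are unchanged. Hence Theorems 1 and 2 hold for the core as well.

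### 6.2 Narrow Tables

Take two lists of O(log N)-bit words as the two decision classes, and let attribute 1 be a copy of the decision. Then 1 ∈ R exactly when the lists share a word. The best bound we know for this test on tapes is O(N log²N), by merge sort. So the additive term in Theorem 1 cannot be reduced below this without progress on that problem. Our time bound is o(σtN log N) when t grows faster than log²N log log N. We claim no such gain for narrower tables.

## 7. Compare the Complexity of Various Algorithms

Table 2 lists time bounds for finding one reduct of a binary table. The first three are as reported by He (2004).

| Method | Machine | Time |
|---|---|---|
| Discernibility matrix | random access | O(t²N²) |
| Nguyen and Nguyen | random access | O(t²N log N) |
| TWI-SQUEEZE | random access | O(tN log N) |
| The same reduct, by counting sort | random access | O(tN) word operations |
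| The same reduct, merge-sorting labels at each attribute | tapes | O(tN log²N) |
| Theorem 2, row layout | tapes, randomized | O(tN log log N + N log⁴N) |
| Theorem 1, column layout | tapes, randomized | O(tN + N log³N log log N) |

Table 2: the cost of one reduct

In the first four rows, one operation may fetch a word of log N bits from anywhere in memory. In the last three, one operation moves each head by at most one cell.

## 8. Conclusions

The two scans of TWI-SQUEEZE are the right number, but its logarithm is not inherent. Only O(N log N) occurrences of objects matter across any family of disjoint intervals. As a result, a randomized Turing machine can reduce the attributes of a wide table, stored by columns, within a constant factor of the time needed to read it. Reducing values is different: it has a truly subquadratic algorithm only if Orthogonal Vectors does.

Two problems remain. One is whether a deterministic machine can find a reduct of a wide table in o(tN log N) steps. The other is whether the factor log log N is needed in the row layout.

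## Appendix A: Soundness of the Algorithm

**Theorem A1:** R is a reduct.

**Proof:** Take a relative demarcation, and let i be the last attribute on which it differs. Either it differs on R ∩ [1,i), or it is a witness for i and so i ∈ R. Thus R is sufficient. A witness for i ∈ R agrees on R∖{i}, so no member of R can be removed. ■

Call T *adequate* for J if it contains a witness for every i ∈ R ∩ J. The set U is adequate for every interval. A set adequate for J is adequate for each subinterval of J.

**Theorem A2:** If T is adequate for J, so is its set of survivors.

**Proof:** Let x, y ∈ T be a witness for i ∈ J. They agree on Ctx(J) and differ on i. So they lie in different subcells of one cell, and this cell is not discarded.

There are survivors x′ and y′ in these two subcells with different decisions. Indeed, if one subcell keeps two objects, then one of them differs in decision from any given survivor of the other. Otherwise the two survivors have decisions D(x) and D(y).

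Objects of one subcell agree on Ctx(J) ∪ J, and this set contains (R ∩ [1,i)) ∪ [i,t]. Hence x′, y′ is also a witness for i. ■

Call a refinement *exact* if no two of its objects that differ on X receive the same fingerprint.

**Theorem A3:** In the algorithms of Theorems 1 and 2, with probability at least 1 − 1/(tN) all refinements are exact. In that case the output is R.

**Proof:** First suppose that all refinements are exact. We show by induction on |J| that SIFT(J,T) returns R ∩ J whenever T is adequate and correctly labeled. By Theorem A2, T′ is adequate, which justifies step (2).

Let J = {i}. If i ∈ R, then T′ contains a witness, and step (3) returns {i}. Conversely, suppose that a cell has survivors x, y with different decisions. If they lie in different subcells, they are a witness. Otherwise take a survivor z in another subcell of that cell; one exists by Definition 3. Then z differs in decision from x or from y, and this gives a witness.

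For longer intervals we have

$$\mathrm{Ctx}(J_1)=\mathrm{Ctx}(J)\cup J_2,\qquad \mathrm{Ctx}(J_2)=\mathrm{Ctx}(J)\cup(R\cap J_1).$$

So the first recursive call is correctly labeled and returns R ∩ J₁. Then the second is correctly labeled and returns R ∩ J₂. This completes the induction and settles the row layout.

In the first scan of TAPE-SQUEEZE, objects never cross a stamped gap. Hence the segments delimited by stamps greater than j are the classes under B_{j+1} ∪ … ∪ B_m. By induction on j, the prefix labels at block j describe the classes under R ∩ (B₁ ∪ … ∪ B_{j−1}). Thus each outermost call is correctly labeled, and R_j = R ∩ B_j.

For the probability, consider the ideal run in which REFINE compares the values themselves. Sifting selects objects by their numbers, so the sets T and X in this run depend only on the table. There are at most 2t calls of SIFT, with at most three refinements each. There are at most 2t other refinements.

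Each refinement involves at most N²/2 pairs. By linearity and Proposition 2, a pair that differs on X collides with probability at most (tN)^{−5}. So the probability of any collision in the ideal run is at most

$$4tN^2(tN)^{-5}\le 1/(tN).$$

If there is no such collision, the actual run produces the same partitions and calls as the ideal run, by induction on the refinements. ■

## Appendix B: How to Take Fingerprints in Linear Time on Tapes?

The construction combines known ingredients. The recursive code is that of Spielman (1996). Hashing through a code at constant overhead is due to Ishai, Kushilevitz, Ostrovsky and Sahai (2008). Their constructions use arbitrary wiring, which is expensive on tapes. We use monotone expanders for the wiring. The connection between such expanders and pushdown storage is discussed by Dvir and Wigderson (2010).

**Theorem B1 (Bourgain & Yehudayoff, 2013):** There are constants d, ν₀ and c₀ > 0 with the following property. For every ν ≥ ν₀ there are d partial, strictly increasing maps ψ₁,…,ψ_d from [1,ν] to itself such that

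$$\Big|\bigcup_i\psi_i(S)\Big|\ge(1+c_0)|S|\qquad\text{whenever }|S|\le\nu/2.$$

A *stack program* is a list of instructions acting on a fixed number of stacks of w-bit strings. An instruction pushes a zero string, pops a string, or adds the top of one stack to the top of another modulo 2. A fixed Turing machine, reading the program from a tape, executes each instruction in O(w) steps.

Two kinds of operation on a list of n strings have programs of length O(n).

- Applying a matrix of constant size to each consecutive group of strings.
- Applying a permutation that is a union of a constant number of increasing maps. Deal the strings onto one stack per map, and then collect them in the required order.

Below, |x| is the Hamming weight of x.

**Theorem B2:** There are constants α > 0 and n₀ ≥ 2 such that, for every power of two n ≥ n₀, some linear map A_n: F₂^n → F₂^{n/2} has a stack program of length O(n) and satisfies

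$$|A_nx|\ge2|x|\qquad\text{whenever }|x|\le\alpha n.$$

**Proof:** Put γ = 1/100 and η = γ/4.

Extend each ψ_i to a permutation by mapping the complement of its domain increasingly onto the complement of its range. Take these permutations and their inverses. Add copies of the identity until the number d′ of permutations is a power of two and at least 4d. Each is a union of at most two increasing maps.

The average of these permutation matrices is symmetric and has nonnegative eigenvalues. By Cheeger's inequality, its second eigenvalue is at most 1 − (c₀/d′)²/2. Choose a constant r for which the r-th power of this bound is at most η. Let ρ₁,…,ρ_Δ be all products of r of the permutations, so that Δ = (d′)^r. Each ρ_i is a union of at most 2^r increasing maps.

Let n₀ = Δν₀ and ν = n/Δ. Index the n coordinates by the edges (v,i) of the bipartite multigraph that joins left vertex v to right vertex ρ_i(v). For sets S and S′ on the two sides, each of size at most ην, the expander mixing lemma gives

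$$e(S,S')\le \frac{\Delta|S||S'|}{\nu}+\eta\Delta\sqrt{|S||S'|}\le\eta\Delta\,(|S|+|S'|). \tag{2}$$

(For this lemma and Cheeger's inequality, see Hoory, Linial and Wigderson, 2006.)

Fix a linear map G: F₂^Δ → F₂^{Δ/4} such that |Gu| ≥ γΔ whenever 0 < |u| ≤ γΔ. Such a map exists. With H₂ the binary entropy, a random matrix fails with probability at most

$$2^{H_2(\gamma)\Delta-(1-H_2(4\gamma))\Delta/4}<2^{(0.09-0.18)\Delta}<1.$$

Define A_n by applying G, at each of the 2ν vertices, to the Δ coordinates on its edges. The output has length n/2. The coordinates start grouped by left vertex. The regrouping (v,i) ↦ (ρ_i(v),i) is a union of at most 2^rΔ increasing maps in lexicographic order. So A_n has a program of length O(n).

Let α = η/Δ and |x| ≤ αn = ην. By (2), the support of x touches at least |x|/(ηΔ) vertices. At most 2|x|/(γΔ) of them meet more than γΔ edges of the support. Each of the others contributes weight at least γΔ. Hence

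$$|A_nx|\ge(\gamma/\eta-2)|x|=2|x|.\qquad■$$

**Theorem B3:** Let β = min(α,1/n₀). For every power of two n, some linear map E_n: F₂^n → F₂^{4n} has a stack program of length O(n) and satisfies |E_nx| ≥ βn for all x ≠ 0.

**Proof:** For n < n₀, repeat x four times. Otherwise put

$$z=E_{n/2}(A_nx),\qquad E_nx=(x,\ z,\ A_{2n}z).$$

Let x ≠ 0. If |x| ≥ βn, we are done. If not, then A_nx ≠ 0, so |z| ≥ βn/2 by induction. Now either |z| ≥ βn, or Theorem B2 gives |A_{2n}z| ≥ 2|z| ≥ βn.

The list x waits on a stack during the recursive part, so the number of stacks is fixed. The program lengths form a geometric sum. ■

**Proof of Proposition 2:** Let n be the largest power of two not exceeding max(2,δℓ), for a small constant δ > 0.

A partial increasing map is determined by its domain and its range. So the expanders needed for E_n can be found by exhaustive search in time 2^{O(n)}. For small enough δ this is O(tN). The search and the writing of the program take O(ℓ²) space.

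Define a random map H: F₂^n → F₂^{n/2} as follows. Cut E_nx into groups of eight bits, and output an independent, uniformly random linear form of each group. If x ≠ 0, at least βn/8 groups are nonzero. So Hx takes any given value with probability at most 2^{−βn/8}.

Choose a constant c with cβn/8 ≥ 6ℓ; this is possible because n ≥ δℓ/2. Put k = cn/2. Using c² independent copies H_{ij} of H, define Q: F₂^{2k} → F₂^k by

$$Q(x_1,\dots,x_c)=\Big(\sum_{j=1}^cH_{ij}x_j\Big)_{i=1}^c .$$

For a nonzero input, fix j with x_j ≠ 0, and condition on all copies other than H_{1j},…,H_{cj}. The output is then zero with probability at most 2^{−cβn/8} ≤ (tN)^{−6}. The map Q has a program of length O(k). Once the program for E_n is available, a fresh copy of Q can be written in O(k) steps.

Write ⌈a₀/k⌉ independent copies Q₁, Q₂,… on a tape. For u ∈ F₂^a, cut u into pieces u₁, u₂,… of length k, padding the last with zeros. Put

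$$s_0=0,\qquad s_j=Q_j(s_{j-1},u_j),$$

and let h_a(u) be the last state. This map is linear.

Suppose u ≠ 0 and h_a(u) = 0. Then some Q_j sends a nonzero input to zero. That input depends only on the earlier copies, and there are at most t pieces. So this event has probability at most t(tN)^{−6} ≤ (tN)^{−5}.

An evaluation reads, and afterwards rewinds, only O(a+k) instructions. On w-bit strings it therefore takes O(w(a+ℓ)) steps. ■

## References

Abboud, A., Williams, R., & Yu, H. (2015). More applications of the polynomial method to algorithm design. *SODA*.

Bläsius, T., Friedrich, T., & Schirneck, M. (2021). The complexity of dependency detection and discovery in relational databases. arXiv:2103.13331.

Bourgain, J., & Yehudayoff, A. (2013). Expansion in SL₂(ℝ) and monotone expanders. *Geometric and Functional Analysis*, 23.

Durbin, R. (2014). Efficient haplotype matching and storage using the positional Burrows–Wheeler transform. *Bioinformatics*, 30.

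Dvir, Z., & Wigderson, A. (2010). Monotone expanders: constructions and applications. *Theory of Computing*, 6.

Harvey, D., & van der Hoeven, J. (2025). Integer multiplication is at least as hard as matrix transposition. arXiv:2503.22848.

He, Y. (2004). Knowledge reduction and discovery based on demarcation information. arXiv:cs/0405104.

Hoory, S., Linial, N., & Wigderson, A. (2006). Expander graphs and their applications. *Bulletin of the AMS*, 43.

Hopcroft, J. (1971). An n log n algorithm for minimizing states in a finite automaton. In *Theory of Machines and Computations*.

Ishai, Y., Kushilevitz, E., Ostrovsky, R., & Sahai, A. (2008). Cryptography with constant computational overhead. *STOC*.

Kremer, I., Nisan, N., & Ron, D. (1999). On randomized one-round communication complexity. *Computational Complexity*, 8.

Li, B., Li, Z., & Liu, S. (2026). Undirected multiple-unicast network coding and faster external-memory integer sorting. arXiv:2610.20079.

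Nguyen, S. H., & Nguyen, H. S. (1996). Some efficient algorithms for rough set methods. *IPMU*.

OpenAI (2026). Integer multiplication below n log n. Preprint, github.com/openai/math.

Pawlak, Z. (1991). *Rough Sets: Theoretical Aspects of Reasoning about Data*. Kluwer.

Skowron, A., & Rauszer, C. (1992). The discernibility matrices and functions in information systems. In *Intelligent Decision Support*. Kluwer.

Spielman, D. (1996). Linear-time encodable and decodable error-correcting codes. *IEEE Transactions on Information Theory*, 42.

Stoß, H.-J. (1973). Rangierkomplexität von Permutationen. *Acta Informatica*, 2.

Vassilevska Williams, V., & Williams, R. (2010). Subcubic equivalences between path, matrix and triangle problems. *FOCS*.

Williams, R. (2005). A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348.
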